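# Errors-in-Variables Regression at a Recurrent History: Sharp Limits on the Number of Lags for Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded response is regressed on the last $p$ values of a stationary covariate process, observed with independent errors of known distribution. We ask how fast $p$ may grow with the sample size $n$ if a Lipschitz regression function is to be estimated, uniformly consistently, at a history whose shrinking neighborhood has probability bounded away from zero. The responses may be dependent over a range of order $p$. Without errors, any $p=o(n)$ will do. With errors, the mixing rate of the covariates decides. The necessary and sufficient condition is $p\le(\log n)^{3+o(1)}$ for strong mixing at any polynomial rate, $\log p=o((\log n)^{\min(1,3\gamma)})$ for strong mixing at rate $\exp(-k^\gamma)$, and $p=n^{o(1)}$ for ρ-mixing at any summable rate. These limits hold for every error density that has a nonvanishing characteristic function and a translate at finite chi-square distance. In particular, they are the same for Laplace and normal errors.

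*Abbreviated title.* Lags in errors-in-variables regression.

*AMS 2020 Subject Classification.* Primary 62G08. Secondary 62C20, 62M10.

*Key words and phrases.* Deconvolution, errors-in-variables, growing dimension, minimax risk, mixing processes.

## 1 Introduction

A response often depends on a long record of a risk factor, each entry of which is measured imperfectly. Let $\{X_j^\circ\}$ and $\{Y_j\}$ be jointly stationary. We observe $(X_j,Y_j)_{j=1}^n$, where $X_j=X_j^\circ+\varepsilon_j$. The errors are i.i.d. and independent of both processes, with known density $\tilde h$ and characteristic function $\tilde\phi_\varepsilon$. Put
$$\boldsymbol X_j^\circ=(X_{j+1}^\circ,\dots,X_{j+p}^\circ),\qquad \boldsymbol X_j=(X_{j+1},\dots,X_{j+p}).$$
Fan and Masry (1992) estimated
$$m(\boldsymbol x;p)=E\big(\psi(Y_p)\mid \boldsymbol X_0^\circ=\boldsymbol x\big) \tag{1.1}$$
with a product of $p$ deconvolution kernels, and proved asymptotic normality for fixed $p$. In their theory the smoothness of the error distribution sets the size of the fluctuations. Dependence leaves no trace in the limit, and strong mixing and ρ-mixing lead to the same conclusions. For related results see Fan and Truong (1993), Comte, Dedecker and Taupin (2008) and, for long memory, Kulik (2008).

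The second moment of the product weight grows exponentially with $p$. For super smooth errors of order $\beta$, Fan and Masry need a bandwidth of order at least $(p/\log n)^{1/\beta}$, which is small only when $p=o(\log n)$. This raises the question of how many lags the problem itself allows.

To separate the cost of the errors from the usual sparsity of data in high dimensions, we estimate (1.1) at a history that occurs often. An example is the baseline risk after $p$ periods without exposure, when exposures occur at a rate of order $1/p$. We take $\psi$ bounded and write $Y_j$ for $\psi(Y_j)$. Fix $q\in(0,1)$, nonnegative numbers $r_n\to0$, and a positive nonincreasing sequence $a(k)\to0$. Let $p=p_n$. The processes may change with $n$, subject to the following requirements.

**Condition 1.1.**

i) $|Y_j|\le1$, and $m(\cdot;p):R^p\to[-1,1]$ has Lipschitz constant at most one in the Euclidean norm.

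ii) $P(\|\boldsymbol X_0^\circ\|\le r_n)\ge q$.

iii) The process $\{X_j^\circ\}$ satisfies $\alpha(k)\le a(k)$ for all $k\ge1$ (the strongly mixing class), or $\rho(k)\le a(k)$ for all $k\ge1$ (the ρ-mixing class).

iv) For $k\ge1$, the strong mixing coefficient of $\{X_j^\circ,Y_j\}$ at lag $2p+k$ is at most $a(k)$.

The delay in iv) reflects the fact that each response depends on $p$ past covariates.

We remark that the origin is essentially the only choice in ii). Suppose ii) held around a vector $\boldsymbol x$ with two coordinates more than $4r_n$ apart. By stationarity, each event $\{|X_k^\circ-x_k|\le r_n\}$ would have probability at most $1-q$. Mixing would give $q\le(1-q)^j+ja(\lfloor p/j\rfloor)$ for all $j\le p$, which fails for large $p$. So $\boldsymbol x$ must be nearly constant, and a constant vector can be translated to zero.

Let
$$R_n=\inf_{\hat m}\ \sup E|\hat m-m(\boldsymbol 0;p)|$$
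be the minimax risk over one of these classes. Under two mild assumptions on the errors (Conditions 2.1 and 3.1), we prove the following. Here $a_0,c,\gamma$ are arbitrary positive constants.

- **Case A.** For strong mixing with $a(k)=a_0k^{-c}$, we have $R_n\to0$ if and only if
$$\limsup_{n\to\infty}\ \log p/\log\log n\le3. \tag{1.2}$$
- **Case B.** For strong mixing with $a(k)=a_0\exp(-k^\gamma)$, we have $R_n\to0$ if and only if
$$\log p=o\big((\log n)^{\min(1,3\gamma)}\big). \tag{1.3}$$
- **Case C.** For ρ-mixing with $\sum a(k)<\infty$, we have $R_n\to0$ if and only if
$$\log p=o(\log n). \tag{1.4}$$

The roles found for fixed $p$ are thus exchanged. The distinction between ordinary smooth and super smooth errors does not affect these limits, while the type of mixing is decisive. The bound $\rho(k)\le k^{-2}$ allows $n^{o(1)}$ lags, and the bound $\alpha(k)\le k^{-100}$ allows only about $\log^3n$. The reason is that strong mixing tolerates long episodes of exposure as long as they are rare. Through the noise, such episodes can disguise a history of fixed probability.

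The closest earlier work concerns noisy population recovery. Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017) considered independent strings in $\{0,1\}^p$ whose bits are flipped at random. They showed that estimating the probability of the zero string to a small fixed accuracy takes $\exp(\Theta(p^{1/3}))$ strings. This is the origin of the exponent 3, and our treatment of a single block is a version of their result for real covariates. They allow arbitrary dependence within a string, so the effect of mixing does not arise there. For errors-in-variables regression with Banach space covariates, see Guha Niyogi and Dey (2026). We know of no earlier result relating the admissible dimension in deconvolution to a mixing rate.

Our estimators keep the ratio form used by Fan and Masry. For a weight function $W$ on $R^p$, let $\hat m_n$ be
$$\sum_{j=0}^{n-p}Y_{j+p}W(\boldsymbol X_j)\Big/\sum_{j=0}^{n-p}W(\boldsymbol X_j), \tag{1.5}$$
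truncated to $[-1,1]$ and set to zero if the denominator vanishes. With $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)$, put
$$H(\boldsymbol u)=EW(\boldsymbol u+\boldsymbol\varepsilon),\qquad \Gamma=\sup_{\boldsymbol u}EW^2(\boldsymbol u+\boldsymbol\varepsilon).$$

**Proposition 1.1.** *Assume Condition 1.1 and $p\le n/2$. Let $b>0$ with $b\ge r_n$, and let $K:R^p\to[0,1]$ satisfy*
$$K(\boldsymbol u)\ge2/3\ \text{ for }\|\boldsymbol u\|\le b,\qquad \|\boldsymbol u\|K(\boldsymbol u)\le b\ \text{ for all }\boldsymbol u. \tag{1.6}$$
*Then, for an absolute constant $C$,*
$$E|\hat m_n-m(\boldsymbol 0;p)|\le\frac Cq\Big\{b+E|(H-K)(\boldsymbol X_0^\circ)|+\Big(\frac{p(\Gamma+1)+\sum_{k\le n}a(k)}n\Big)^{1/2}\Big\}.$$

**Proof.** Let $Z_j$ be either $1$ or $(Y_{j+p}-m(\boldsymbol 0;p))/2$, and let $n'=n-p+1$. Write $Z_jW(\boldsymbol X_j)-EZ_0K(\boldsymbol X_0^\circ)$ as
$$Z_j[W(\boldsymbol X_j)-H(\boldsymbol X_j^\circ)]+Z_j(H-K)(\boldsymbol X_j^\circ)+[Z_jK(\boldsymbol X_j^\circ)-EZ_0K(\boldsymbol X_0^\circ)],$$
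and average each term over $j$. Given $\{X_j^\circ,Y_j\}$, the first terms are centered and $(p-1)$-dependent, so their average has second moment at most $2p\Gamma/n'$. The second average has $L_1$ norm at most $E|(H-K)(\boldsymbol X_0^\circ)|$. By iv), the third has variance at most $(6p+8\sum_{k\le n}a(k))/n'$.

Let $\hat f$ and $\hat Q$ be the averages of $Z_jW(\boldsymbol X_j)$ for the two choices of $Z_j$. Let $f$ and $Q_0$ be the corresponding values of $EZ_0K(\boldsymbol X_0^\circ)$. By (1.6), $f\ge2q/3$ and $|Q_0|\le b/2$. Considering separately the events $\hat f\ge q/3$ and $\hat f<q/3$ gives
$$|\hat m_n-m(\boldsymbol 0;p)|\le6\big(|\hat Q|+|\hat f-f|\big)/q,$$
and the result follows. □

Without errors we may take $W=K$ to be the indicator of a ball, and the proposition gives consistency whenever $p=o(n)$. The restrictions (1.2)–(1.4) are therefore due entirely to the errors. Section 2 proves that they are sufficient and Section 3 that they are necessary. These sections also determine the rate just below the limit in Case A, for Laplace and normal errors. A moment bound is proved in the Appendix.

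## 2 Consistency below the critical number of lags

### 2.1 Preliminaries

For a stationary process, $\alpha(k)$ is the supremum of $|P(AB)-P(A)P(B)|$, and $\rho(k)$ is the supremum of $|\mathrm{corr}(U,V)|$. Here $A,U$ are determined by the times up to $0$, and $B,V$ by the times from $k$ on. If $U$ and $V$ take values in $[0,1]$, then $|\mathrm{cov}(U,V)|\le\alpha(k)$. We write $e_j$ for the elementary symmetric polynomial of degree $j$, and $\ell=\log n$.

**Condition 2.1.** $\tilde\phi_\varepsilon(t)\ne0$ for all real $t$.

We use the kernel $\tilde K(u)=(\sin u/u)^2$, which satisfies
$$1-u^2/3\le\tilde K(u)\le(1+u^2/3)^{-1}. \tag{2.1}$$
The product kernel $K_b(\boldsymbol u)=\prod_{k\le p}\tilde K(u_k/b)$ obeys the same bounds with $u^2$ replaced by $\|\boldsymbol u\|^2/b^2$. It therefore satisfies (1.6). The one-dimensional deconvolution weight (Stefanski and Carroll, 1990) is
$$\tilde w_b(x)=\int_{-2}^2e^{itx/b}\,\frac{2-|t|}{4\,\tilde\phi_\varepsilon(t/b)}\,dt.$$
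It is real and bounded, and
$$E\tilde w_b(u+\varepsilon)=\tilde K(u/b),\qquad v(b):=\sup_u\mathrm{var}\,\tilde w_b(u+\varepsilon)<\infty.$$

Fan and Masry multiply $p$ such weights. We combine them in two stages instead. Within a block we use an approximate inclusion–exclusion formula, in the spirit of Linial and Nisan (1990). Across blocks we use a truncated one.

Fix integers $g,L\ge1$ and $J\ge2$. Let $Q(t)=\tilde K(e\sqrt t)^L$, so that $Q(0)=1$ and $0\le Q(k)\le e^{-2L}$ for $k\ge1$. For $\boldsymbol y=(y_k)_{k\in I}$ define
$$F(\boldsymbol y)=\sum_{A\subset I}Q(|A|)\prod_{k\in A}y_k\prod_{k\in I\setminus A}(1-y_k).$$
Divide $\{1,\dots,p\}$ into consecutive blocks $I_1,I_2,\dots$ of length $g$, the last possibly shorter. Set
$$B_i(\boldsymbol u)=1-F\big((1-\tilde K(u_k/b))_{k\in I_i}\big),\qquad \hat B_i(\boldsymbol x)=1-F\big((1-\tilde w_b(x_k))_{k\in I_i}\big).$$
The weight to be used in (1.5) is
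$$W=\sum_{j=0}^{J-1}(-1)^je_j(\hat B_1,\hat B_2,\dots). \tag{2.2}$$

**Lemma 2.1.** *Under Condition 2.1, the following hold.*

a) *$0\le B_i\le1$ and $\sum_iB_i(\boldsymbol u)\le\|\boldsymbol u\|^2/(3b^2)$.*

b) *$|H-K_b|\le e^{-2L}+e_J(B_1,B_2,\dots)$.*

c) *$\log\Gamma\le2J\log(2p)+20J\,(g\,v(b)L^4)^{1/3}$.*

**Proof.** Fix $\boldsymbol u$, and take independent trials with success probabilities $d_k=1-\tilde K(u_k/b)$. If $N_i$ counts the successes in $I_i$, then $1-B_i=EQ(N_i)$. Hence $0\le B_i\le P(N_i\ge1)\le\sum_{k\in I_i}d_k$, and (2.1) gives a).

Since $K_b(\boldsymbol u)$ is the probability of no success,
$$K_b\le\prod_i(1-B_i)=E\prod_iQ(N_i)\le K_b+e^{-2L}.$$
The weight (2.2) is affine in each $\tilde w_b(x_k)$, so $H=\sum_{j<J}(-1)^je_j(B_1,B_2,\dots)$. By the Bonferroni inequalities, this differs from $\prod(1-B_i)$ by at most $e_J(B_1,B_2,\dots)$. This proves b).

For c), comparison of power series gives, for $j\ge1$,
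$$\frac{d^j}{dt^j}\cos\sqrt t=(-1)^j\frac{j!}{(2j)!}\,E\cos(V_j\sqrt t),$$
where $V_j$ has density proportional to $(1-y^2)^{j-1}$ on $[-1,1]$. Now $Q(t)$ is an average of functions $\cos(\omega\sqrt t)$ with $|\omega|\le2eL$. Using $(2j)!\ge2^j(j!)^2$, we obtain
$$\sup_{t\ge0}|Q^{(j)}(t)|\le(15L^2)^j/j!. \tag{2.3}$$

The mixed derivative $\partial_AF(\boldsymbol d)$ is the expectation of the forward difference of $Q$ of order $|A|$, taken at the number of successes outside $A$. It is therefore bounded by (2.3) with $j=|A|$. Write $1-\tilde w_b(u_k+\varepsilon_k)=d_k+\zeta_k$. The $\zeta_k$ are independent and centered, so the expansion
$$F(\boldsymbol d+\boldsymbol\zeta)=\sum_A\partial_AF(\boldsymbol d)\prod_{k\in A}\zeta_k$$
is orthogonal. With $v=v(b)$, it follows that
$$EF^2(\boldsymbol d+\boldsymbol\zeta)\le\sum_{j\ge0}\frac{(225\,gvL^4)^j}{(j!)^3}\le\exp\{20(gvL^4)^{1/3}\}.$$
The variables $\hat B_i(\boldsymbol u+\boldsymbol\varepsilon)$ are thus independent, with $L_2$ norms at most $V=2\exp\{10(gvL^4)^{1/3}\}$. Hence $\Gamma^{1/2}\le\sum_{j<J}(pV)^j\le(pV)^J$. □

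Mixing controls the remainder $e_J$ through the next lemma, which is proved in the Appendix.

**Lemma 2.2.** *For each $n$, let $\{B_i\}$ be a stationary sequence in $[0,1]$ with mixing coefficients $\alpha_B$ and $\rho_B$. Let $S=B_1+\dots+B_M$, with $M=M_n$, satisfy $P(S\le1)\ge q$. Fix $J\ge2$. If $M^J\alpha_B(1)\to0$, or if $\sum_{t\ge1}\rho_B(t)\to0$, then*
$$\limsup_{n\to\infty}ES^J\le E\Pi^J,$$
*where $\Pi$ is a Poisson variable with mean $5/q$.*

### 2.2 Main Results

**Theorem 2.1.** *Under Condition 2.1, $R_n\to0$ in Case A if (1.2) holds, in Case B if (1.3) holds, and in Case C if (1.4) holds.*

**Proof.** Fix $b$, $L$ and $J$. Choose $\theta>0$ with $20J(\theta v(b)L^4)^{1/3}\le1/2$, and let $g=\lfloor\theta\ell^3\rfloor$. In all three cases $\log p=o(\ell)$, so Lemma 2.1 c) gives $p(\Gamma+1)/n\to0$.

Take any sequence of processes from the class, and evaluate the $B_i$ at $\boldsymbol X_0^\circ$. Let $S'$ and $S''$ be their sums over the odd and the even blocks of full length. Then
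$$e_J(B_1,B_2,\dots)\le\frac{(S'+S''+1)^J}{J!}\le\frac{3^J\big((S')^J+(S'')^J+1\big)}{J!}.$$
By Lemma 2.1 a) and Condition 1.1 ii), both sums are at most one with probability at least $q$ when $n$ is large. Each has $M\le p/g$ stationary terms, and successive terms are separated by $g$ time points.

We check the hypothesis of Lemma 2.2. In Case A,
$$M^J\alpha_B(1)\le(p/g)^Ja(g)\le\ell^{-3c+o(1)}\to0.$$
In Case B,
$$M^J\alpha_B(1)\le a_0\exp(J\log p-g^\gamma)\to0.$$
In Case C,
$$\sum_t\rho_B(t)\le\sum_ta(tg)\le\sum_{k\ge g}a(k)\to0.$$

Proposition 1.1 and the two lemmas now yield
$$\limsup_{n\to\infty}R_n\le\frac Cq\Big\{b+e^{-2L}+\frac{3^J(2E\Pi^J+1)}{J!}\Big\}.$$
Since $Ee^{3\Pi}<\infty$, the last term vanishes as $J\to\infty$. Letting also $b\to0$ and $L\to\infty$ completes the proof. □

We remark that, for a prescribed accuracy, the tuning constants depend only on $q$ and the error distribution. The type and rate of mixing need not be known.

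**Theorem 2.2.** *In Case A, let $r_n\le1/\log n$ and $p=\lfloor(\log n)^t\rfloor$ with $2<t<3$. Then*
$$R_n\le(\log n)^{-(3-t)/\kappa+o(1)},$$
*where $\kappa=3$ for centered Laplace errors and $\kappa=4$ for centered normal errors.*

**Proof.** For Laplace errors with scale $\sigma$,
$$\tilde w_b(x)=\tilde K(x/b)-\sigma^2b^{-2}\tilde K''(x/b).$$
Thus $v(b)\le\|\tilde h\|_\infty\int\tilde w_b^2=O(b^{-3})$ as $b\to0$. Take $g=p$ and $J=2$, so that there is one block and $e_J=0$. Take $L=\lceil\log\ell\rceil$ and $b=C_1(pL^4)^{1/3}/\ell$. For a large constant $C_1$, Lemma 2.1 gives $\Gamma\le n^{1/2+o(1)}$ and $|H-K_b|\le\ell^{-2}$. Proposition 1.1 gives $R_n=O(b)$.

For normal errors we use a radial kernel and the imaginary noise device of Stefanski (1989). With $\boldsymbol z\cdot\boldsymbol z=\sum z_k^2$, the function $K(\boldsymbol z)=\tilde K(\sqrt{\boldsymbol z\cdot\boldsymbol z}/b)$ is entire. It satisfies (1.6) on $R^p$, and
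$$|K(\boldsymbol z)|\le\exp\big(2|\mathrm{Im}\sqrt{\boldsymbol z\cdot\boldsymbol z}|/b\big).$$
Let $\boldsymbol\varepsilon'$ be an independent copy of $\boldsymbol\varepsilon$, and put $W(\boldsymbol x)=EK(\boldsymbol x+i\boldsymbol\varepsilon')$, which is real. The law of $\boldsymbol\zeta=\boldsymbol\varepsilon+i\boldsymbol\varepsilon'$ is unchanged on multiplication by a complex number of modulus one. The mean value property therefore gives $H=K$.

To bound $\Gamma$, rotate $\boldsymbol u$ onto the first axis. For $\boldsymbol z=\boldsymbol u+\boldsymbol\zeta$ we have $\boldsymbol z\cdot\boldsymbol z=z_1^2+Z$, where $Z=\sum_{k\ge2}\zeta_k^2$. One square root of $z_1^2+Z$ lies within $|Z|^{1/2}$ of $z_1$. Hence
$$\Gamma\le Ee^{4T/b},\qquad T=|\varepsilon_1'|+|Z|^{1/2}.$$
The $\zeta_k^2$ are centered and have exponential tails. Bernstein's inequality gives, for all $s>0$,
$$P\big(T>C_2[(ps)^{1/4}+s^{1/2}]\big)\le6e^{-s}.$$
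Consequently,
$$\Gamma\le5\exp\sup_{s>0}\Big\{\frac{4C_2}b[(ps)^{1/4}+s^{1/2}]-\frac s2\Big\}\le5\exp\{C_3(p^{1/3}b^{-4/3}+b^{-2})\}.$$
With $b=C_4p^{1/4}\ell^{-3/4}$ and $C_4$ large, $\Gamma=O(n^{1/2})$. Again $R_n=O(b)$. □

## 3 Inconsistency above the critical number of lags

We construct one covariate process and two response processes of opposite sign. Their regression functions at the origin are well separated, but the two samples have almost the same law. The main task is to do this within the prescribed mixing rate.

### 3.1 Preliminaries

**Condition 3.1.** $\int\tilde h^2(u-\delta)/\tilde h(u)\,du<\infty$ for some $\delta\ne0$, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

Conditions 2.1 and 3.1 both hold for normal, Cauchy and Laplace errors, and for gamma errors with shape above $1/2$. Condition 3.1 excludes errors with bounded support.

Let $U$ be a random exposure, either equal to $\delta$ or uniform on $\{-\delta,\delta\}$. Let $\tilde h_1$ be the density of $U+\varepsilon$, and put
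$$\chi=\int(\tilde h_1-\tilde h)^2/\tilde h.$$
For a finitely supported real sequence $w=(w_k)_{k\ge0}$, write $\|w\|=\sum|w_k|$. We say that $w$ has *order* $D$ if $\sum w_kP(k)=0$ for every polynomial $P$ of degree less than $D$.

The next construction comes from the theory of approximate degree. It extends that of Špalek (2008), and nodes of this form were used by Bun, Kothari and Thaler (2018).

**Lemma 3.1.** *Let $k_0,D\ge1$ and $s\ge2k_0$ be integers. There is a sequence $w$ of order $D$, supported in $[0,sD^2]$, such that*
$$w_0=1,\qquad\|w\|\le2^{k_0+3},\qquad\sum_{k>k_0}|w_k|\le4(2k_0/s)^{k_0}.$$

**Proof.** Take the coefficients of the divided difference at the nodes $0,1,\dots,k_0$ and $s,4s,\dots,D^2s$, scaled so that $w_0=1$. They annihilate polynomials of degree less than $k_0+D$. At a nonzero node $k$,
$$|w_k|=\prod_{u\ne0,k}\frac u{|u-k|},$$
where the product runs over the nodes. For $1\le k\le k_0$ this gives
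$$|w_k|\le\binom{k_0}k\prod_{i\ge1}\Big(1-\frac1{2i^2}\Big)^{-1}\le6\binom{k_0}k.$$
For $k=si^2$ it gives
$$|w_k|=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\prod_{u=1}^{k_0}\frac u{si^2-u}\le2\Big(\frac{2k_0}{si^2}\Big)^{k_0}.$$
Summing these bounds proves the lemma. □

Consider a block of $g$ covariates. Place independent copies of $U$ at $k$ positions chosen uniformly without replacement, and zeros elsewhere. Let $h_k$ be the density of this block after the errors are added. For $w$ supported in $[0,g]$, define
$$\Delta(w)=\int_{R^g}\Big|\sum_kw_kh_k\Big|.$$

**Lemma 3.2.** *Suppose $\chi<\infty$. If $w$ has order $D$ and support in $[0,N]$, with $N\le g$, then*
$$\Delta^2(w)\le\|w\|^2\sum_{j\ge D}\frac{(\chi N^2/g)^j}{j!}.$$
*In particular, $\Delta(w)\le2\|w\|e^{-D/2}$ whenever*
$$e^2\chi N^2\le gD. \tag{3.1}$$

**Proof.** Under $h_0$, the variables $\zeta_i=\tilde h_1(x_i)/\tilde h(x_i)-1$ are independent, with mean zero and variance $\chi$. Averaging $\prod_{i\in A}(1+\zeta_i)$ over the sets $A$ of size $k$ gives
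$$h_k/h_0=\sum_j\binom kj\binom gj^{-1}e_j(\zeta_1,\dots,\zeta_g).$$
By the Cauchy–Schwarz inequality and orthogonality,
$$\Delta^2(w)\le\sum_j\chi^j\binom gj^{-1}\Big(\sum_kw_k\binom kj\Big)^2.$$
The terms with $j<D$ vanish. For the others, use $\binom Nj\le N^j/j!$ and $\binom Nj/\binom gj\le(N/g)^j$. Under (3.1), the $j$th term of the resulting series is at most $e^{-j}$. □

The next lemma embeds $w$ in a stationary process. Counts up to $k_0$ are supplied by independent exposures, at no cost in mixing. Only the tail of $w$ has to be supplied by dependent episodes.

**Lemma 3.3.** *Let $1\le g\le p/2$ and $0\le k_0\le g$. Let $w$ be supported in $[0,g]$, with $w_0=1$. Put*
$$\lambda=\frac{1-q}6,\qquad\pi=\frac{\sum_{k>k_0}|w_k|}{2\|w\|},\qquad\beta=\min_{0\le k\le k_0}P\big(\mathrm{Bin}(g,\lambda/p)=k\big).$$
*If*
$$g\pi/p\le a(3g)\qquad\text{and}\qquad n\Delta(w)\le1/2, \tag{3.2}$$
*then, over the strongly mixing class,*
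$$R_n\ge\frac{\lambda\beta\min(1,|\delta|)}{64\|w\|}.$$
*If moreover $\pi=0$, the same bound holds over the ρ-mixing class.*

**Proof.** Let $\omega$ be the signed measure on $\{0,1\}^g$ that spreads $w_k$ evenly over the strings with $k$ ones. Let $\mu_0$ be the law of $g$ independent Bernoulli$(\lambda/p)$ variables. Let $\mu_1$ be the restriction of $|\omega|$ to strings with more than $k_0$ ones, normalized to a probability; it is arbitrary if $\pi=0$. Set
$$\mu=(1-\pi)\mu_0+\pi\mu_1,\qquad c_0=\beta/(2\|w\|).$$
Then $c_0|\omega|\le\mu$. Indeed, on strings with at most $k_0$ ones $c_0|\omega|\le\mu_0/2$, and on the others $c_0|\omega|\le\pi\mu_1$. Hence $\varphi=c_0\,d\omega/d\mu$ takes values in $[-1,1]$, and $\varphi(\boldsymbol 0)\ge c_0$.

*The processes.* For each integer $j$ take the following variables, all independent:

- $\xi_j$ and $\tau_j$, each Bernoulli$(\lambda/p)$;
- a flag $\iota_j$, Bernoulli$(\pi)$, and a string $\boldsymbol z_j$ with law $\mu_1$;
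- a copy $U_j$ of $U$, and a uniform variable $V_j$.

Call $\{j,\dots,j+g-1\}$ a *block* if $\tau_j=1$ and $\tau_i=0$ for $0<|i-j|<g$. Distinct blocks are disjoint. On each block whose starting point has $\iota_j=1$, replace the values of $\xi$ by $\boldsymbol z_j$. Call the resulting binary process $\{Z_t\}$, and put $X_t^\circ=U_tZ_t$.

Use $V_j$ to give the block starting at $j$ a sign $\pm1$, whose conditional mean is $\varphi(Z_j,\dots,Z_{j+g-1})$. Let $y_0=\min(1,|\delta|)/2$. Define $Y_t$ as $y_0$ times the sign of the last block contained in $\{t-p+1,\dots,t\}$, and as zero if there is no such block. The two hypotheses are $\{X_t^\circ,Y_t\}$ and $\{X_t^\circ,-Y_t\}$. Both are stationary.

*Membership in the class.* The possible values of $\boldsymbol X_0^\circ$ are at least $|\delta|$ apart, and $|m|\le y_0$ on them. Thus $m$ is 1-Lipschitz there and extends to $R^p$ as required in i). Also $P(\boldsymbol X_0^\circ\ne\boldsymbol 0)\le\lambda+(p+g)\lambda/p\le1-q$, which is ii).

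The pair $(X_t^\circ,Y_t)$ depends only on variables with indices in $(t-p-g,t+g)$. Its mixing coefficient therefore vanishes from lag $2p$ on, which gives iv). Likewise $X_t^\circ$ depends only on indices in $(t-2g,t+g)$, so $\alpha(k)=0$ for $k\ge3g$.

For smaller $k$, modify the covariate process by setting $\iota_j=0$ for $-g<j\le g$. The modified values at times $t\le0$ depend only on indices at most $0$. Those at times $t\ge1$ depend only on indices at least $1$. These two halves are independent, and the modification changes the process with probability at most $2g\lambda\pi/p$. Hence, for $k<3g$,
$$\alpha(k)\le6g\lambda\pi/p\le a(3g)\le a(k).$$
If $\pi=0$, the covariates are i.i.d. and $\rho(k)=0$.

*Separation.* Consider the event that exactly one $j\in[2-g,p]$ has $\tau_j=1$, that this $j$ lies in $[1,p-g+1]$ and has $\iota_j=0$, and that $\xi_1=\dots=\xi_p=0$. Its probability is at least
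$$\frac p2\cdot\frac\lambda p\cdot\frac12\Big(1-\frac\lambda p\Big)^{3p}\ge\frac\lambda8.$$
On this event $\boldsymbol X_0^\circ=\boldsymbol 0$ and the window contains a block. Whenever $\boldsymbol X_0^\circ=\boldsymbol 0$, every block inside the window has a sign with conditional mean $\varphi(\boldsymbol 0)$. The two values of $m(\boldsymbol 0;p)$ are therefore $\pm m_0$, with
$$m_0\ge y_0c_0\lambda/8.$$

*Distance between the samples.* Condition on $\{\tau_j\}$, whose law is the same under both hypotheses. Each block supplies a pair consisting of its noisy covariates and its sign, reversed under the second hypothesis. These pairs are independent of each other and of the noisy covariates outside the blocks.

Let $f_\mu$ be the density of the noisy covariates in a block. Under the two hypotheses, a pair has density
$$\frac12\Big(f_\mu(\boldsymbol x)\pm y\,c_0\sum_kw_kh_k(\boldsymbol x)\Big),\qquad y\in\{-1,1\}.$$
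The total variation distance between these laws is $c_0\Delta(w)$.

The sample involves only blocks starting in $[2-p,n]$. Their expected number is at most $(n+p)\lambda/p\le n$. The distance between the laws of the two samples is thus at most $n\Delta(w)\le1/2$. Le Cam's two-point inequality gives $R_n\ge m_0/2$. □

### 3.2 Main Results

**Theorem 3.1.** *Under Condition 3.1, $\limsup R_n>0$ in Case A if (1.2) fails, in Case B if (1.3) fails, and in Case C if (1.4) fails. Hence, under Conditions 2.1 and 3.1, each growth condition is necessary and sufficient for $R_n\to0$ in its case.*

**Proof.** Take $U=\delta$, so that $\chi$ is a finite constant. We pass to a subsequence along which the growth condition fails. By Lemma 3.3, it suffices to satisfy (3.2) with $\|w\|$ and $1/\beta$ bounded.

*Case C, and Case B with $\gamma\ge1/3$.* Here $p\ge n^\eta$ for some $\eta>0$. Take $g=\lfloor p/2\rfloor$, a fixed $k_0>2/\eta$, and $w_k=(-1)^k\binom{k_0}k$. Then $\pi=0$, and $\beta$ has a positive limit by the Poisson approximation. Lemma 3.2 with $N=D=k_0$ gives $\Delta(w)=O(p^{-k_0/2})=o(1/n)$.

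*Case A.* Here $p^{1-3\eta}\ge\ell^3$ for some $\eta>0$. Fix $k_0>c/\eta$, and apply Lemma 3.1 with
$$g=\lfloor p/2\rfloor,\qquad s=\lceil p^\eta\rceil,\qquad D=\lceil4\ell\rceil,\qquad N=sD^2. \tag{3.3}$$
Both $\|w\|$ and $1/\beta$ are bounded, and
$$\pi=O(p^{-k_0\eta})=o(a(3g)).$$
Moreover $N=o(g)$ and $N^2/D=O(p^{2\eta}\ell^3)=o(g)$. So (3.1) holds for large $n$, and $\Delta(w)=O(n^{-2})$.

*Case B with $\gamma<1/3$.* Here $\log p\ge\eta\ell^{3\gamma}$ for some $\eta>0$. Define $\theta$ by $(4\theta)^\gamma=\eta/2$, and take $g=\lceil\theta\ell^3\rceil$. Since $p$ exceeds every power of $\ell$, we have for large $n$ both $g\le p/2$ and
$$a(3g)\ge a_0p^{-1/2}\ge g/p.$$
We use Lemma 3.3 with $k_0=0$. Then $\beta\ge1/2$, and the first part of (3.2) holds for every $w$.

Fix an integer $L$ with $256e^2\chi/L^2<\theta$, and put $D_0=\lceil4\ell/L\rceil$. Take the sequence of Lemma 3.1 with parameters $(k_0,s,D)=(1,2,D_0)$, and let $w$ be its $L$-fold convolution. Then $w_0=1$ and $\|w\|\le16^L$. Orders add under convolution, so $w$ has order $D=LD_0\ge4\ell$. Its support lies in $[0,N]$, with $N=2LD_0^2=o(g)$. Since
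$$N^2/D=4LD_0^3\sim256\,\ell^3/L^2,$$
condition (3.1) holds for large $n$, and $\Delta(w)=O(n^{-2})$.

The last assertion follows from Theorem 2.1. □

The error distribution does not move the limit, but it does affect the rate below it.

**Theorem 3.2.** *In Case A, let $r_n\le1/\log n$ and $p=\lfloor(\log n)^t\rfloor$ with $2<t<3$. Then*
$$R_n=\begin{cases}(\log n)^{-(3-t)/3+o(1)}&\text{for centered Laplace errors},\\[2pt](\log n)^{-(3-t)/4+o(1)}&\text{for centered normal errors}.\end{cases}$$

**Proof.** Theorem 2.2 gives the upper bounds. For the lower bounds, let $U$ be uniform on $\{-\delta,\delta\}$ with $\delta\downarrow0$.

For Laplace errors, $\tilde h_1/\tilde h-1$ is $O(\delta)$ on $[-\delta,\delta]$ and equals $\cosh(\delta/\sigma)-1$ elsewhere. For normal errors of variance $\sigma^2$, $\chi=\cosh(\delta^2/\sigma^2)-1$. In both cases $\chi=O(\delta^\kappa)$, with $\kappa$ as in Theorem 2.2.

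Take $\eta>0$ with $t(1-\eta)>2$, fix $k_0>c/\eta$, and use (3.3). Choose $\delta^\kappa=p^{1-3\eta}/\ell^3$. Then $N=o(g)$ and $\chi N^2/D=O(p^{1-\eta})$, so (3.1) and (3.2) hold as before. Lemma 3.3 gives $R_n\ge c_\eta\delta$ for a constant $c_\eta>0$. Let $\eta\to0$. □

**Remark 3.1.** Fan and Masry assume that $\boldsymbol X_0^\circ$ has a density. When $r_n>0$, our lower bounds hold under this assumption too. Add to the covariates i.i.d. uniform variables on an interval centered at zero, of half-width $p^{-1/2}\min(r_n,|\delta|/4)$, and halve the responses. The regression function is then constant on each of finitely many cubes at least $|\delta|/2$ apart, and Condition 1.1 is preserved. The added noise cannot increase the distance between the samples.

**Remark 3.2.** In Lemma 3.3, one sign is shared by up to $p$ consecutive responses. The general model (1.1) permits this, and our lower bounds use it. The upper bounds also cover bounded responses that are conditionally independent given the covariates, with a law determined by the current window. We have not determined the limits for that narrower model.

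## Appendix: Proof of Lemma 2.2

We may assume $M\ge1$ and $\mu=EB_1>0$. Let $\Lambda=5/q$. Write $\vartheta=\alpha_B(1)$ in the strongly mixing case and $\vartheta=\sum_t\rho_B(t)$ in the ρ-mixing case.

In the first case $\mathrm{var}\,S\le ES+M^2\vartheta$, and in the second $\mathrm{var}\,S\le(1+2\vartheta)ES$. For large $n$, Chebyshev's inequality therefore gives $q(ES-1)_+^2\le2ES+1$. It follows that
$$M\mu=ES\le\Lambda. \tag{A.1}$$

Let $c_{J,j}$ be the number of maps from a set of size $J$ onto a set of size $j$. Since $0\le B_i\le1$,
$$S^J\le\sum_{j=1}^Jc_{J,j}\,e_j(B_1,\dots,B_M),\qquad\text{while}\qquad E\Pi^J=\sum_{j=1}^Jc_{J,j}\frac{\Lambda^j}{j!}.$$
So it suffices to show that
$$\limsup_{n\to\infty}Ee_j(B_1,\dots,B_M)\le\Lambda^j/j!,\qquad2\le j\le J. \tag{A.2}$$
Under strong mixing, a product of $j$ distinct $B_i$ has mean at most $\mu^j+j\vartheta$. Hence $Ee_j\le\Lambda^j/j!+jM^j\vartheta$, and (A.2) follows.

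We turn to ρ-mixing. For large $n$ we have $\vartheta\le1$, and so $\rho_B(t)\le1/t$. Put $S_t=B_1+\dots+B_t$. We first show that, for $\nu=1,2,4,\dots$,
$$ES_t^\nu\le C_\nu t\mu,\qquad t\le M, \tag{A.3}$$
with $C_\nu$ depending only on $\nu$ and $\Lambda$. This is a case of the moment inequality of Shao (1995). We include a proof to make the uniformity of the constant clear.

The case $\nu=1$ is trivial. Assume (A.3) for $\nu/2$. Let $m_i$ be the smallest number, at least one, such that $ES_t^\nu\le m_it\mu$ for all $t\le\min(2^i,M)$. Clearly $m_4\le16^\nu$.

Let $i\ge5$ and $2^{i-1}<t\le\min(2^i,M)$. Put $u=\lfloor(t-\sqrt t)/2\rfloor$. Write $S_t=U+G+V$, where $U$ and $V$ are the sums of the first and last $u$ terms. The middle sum has between $\sqrt t$ and $2\sqrt t$ terms, and each of the three sums has at most $2^{i-1}$ terms. By ρ-mixing and the induction hypothesis,
$$E(UV)^{\nu/2}\le m_{i-1}u\mu\,\big(C_{\nu/2}^2t\mu+t^{-1/2}\big).$$
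Hölder's inequality, applied to $U^{\nu-2}\cdot UV$, gives
$$EU^{\nu-1}V\le m_{i-1}u\mu\,\big(C_{\nu/2}^2t\mu+t^{-1/2}\big)^{2/\nu},$$
and the same bound holds for $EUV^{\nu-1}$. We also have
$$(U+V)^\nu\le U^\nu+V^\nu+2^\nu(U^{\nu-1}V+UV^{\nu-1}),\qquad EG^\nu\le2m_{i-1}\mu\sqrt t.$$
Minkowski's inequality now yields
$$m_i\le m_{i-1}\exp\big\{C(2^i\mu)^{2/\nu}+C\,2^{-i/(2\nu)}\big\}.$$
By (A.1), these exponents have a bounded sum over all $i$ with $2^{i-1}<M$. This proves (A.3). In particular, every moment of $S$ is bounded in $n$.

To prove (A.2), fix an integer $R$. Divide $\{1,\dots,M\}$ into $R$ consecutive intervals, possibly empty, of length at most $\lceil M/R\rceil$. Let $T_1,\dots,T_R$ be the sums of the $B_i$ over these intervals. Let $Z$ be the sum of $B_iB_{i'}$ over pairs $i<i'$ in a common interval. Then
$$e_j(B_1,\dots,B_M)\le e_j(T_1,\dots,T_R)+ZS^{j-2}.$$

Separating one factor at a time, with $\rho_B(1)\le\vartheta$ and (A.3), gives
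$$Ee_j(T_1,\dots,T_R)\le\Lambda^j/j!+CR^j\vartheta.$$
Since $EB_iB_{i'}\le\mu^2+\mu\rho_B(i'-i)$, we have $EZ\le\Lambda^2/R+\Lambda\vartheta$. As $Z\le S^2$,
$$EZS^{j-2}\le(EZ)^{1/2}(ES^{2j-2})^{1/2}\le C(1/R+\vartheta)^{1/2}.$$
Letting first $n\to\infty$ and then $R\to\infty$ proves (A.2). □
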